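\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thmtools,thm-restate}
\usepackage[inline]{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem[style=definition]{definition}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\AR}{\bm{A}_R}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\tl}{\mathsf{t}}
\newcommand{\one}{\mathbf{1}}

\title{One-Way Models: A Short Proof that TRIX Is\\ More Expressive than ULTRA and InGram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that completes knowledge graphs from unseen domains must tell triplets apart by structure alone. Zhang, Bevilacqua, Galkin and Ribeiro showed that their model TRIX distinguishes strictly more triplets than ULTRA and InGram. In this work, we give a shorter proof of their theorem. Both baselines are subsumed by TRIX models whose relation layers see nothing of an entity except its degree. One graph with seven edges defeats all such models, even with random initial embeddings, while a one-dimensional TRIX assigns the two triplets in question the values $8$ and $6$.
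\end{abstract}

\section{Introduction}

Fully inductive models predict missing facts in a Knowledge Graph (KG) whose entities and relations were all absent from training. ULTRA~\cite{ultra} and InGram~\cite{ingram} do so in two stages: they embed the relations using a graph of relations, and then embed the entities. TRIX~\cite{trix} alternates between the two kinds of update. The main theorem of Zhang et al.~\cite{trix} states that TRIX is strictly more expressive than both earlier models.

Their argument has three parts:
\begin{enumerate*}[label=(\arabic*)]
\item two layer-by-layer simulations, one for each baseline;
\item two counterexample graphs, with ten and with three components, each of which requires working out the relation graph of its baseline; and
\item the observation that two relations are not automorphic in the relation graph of TRIX.
\end{enumerate*}
The last part leaves the separating model to be found, since message passing need not separate non-automorphic objects.

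\textbf{Our approach.} We isolate the weakness that the baselines share. Information flows from relations to entities, and only degrees flow back. We call such models \emph{one-way}. The two inner vertices of a directed path with three edges have the same degrees but different positions. We attach a relation $a$ to one of them and a relation $b$ to the other. A one-way model must treat $a$ and $b$ alike, whereas TRIX can count steps along the path and pass the result to $a$ and $b$.

\textbf{Contributions.} The theorem is due to Zhang et al. Our proof of it uses
\begin{enumerate*}[label=(\arabic*)]
\item one simulation for both baselines;
\item one seven-edge graph, for which no baseline relation graph has to be computed; and
\item an explicit separating TRIX model that can be evaluated by hand.
\end{enumerate*}
It relies on no earlier result, and it accounts for the random initialization and the affinity weights of InGram.

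\section{Related Work}

\textbf{Expressiveness of Fully Inductive Models.} We keep the plan of Zhang et al.~\cite{trix}: simulate the baselines by leaving some layers idle, then exhibit two candidate tails that differ only through two relations that the baselines confuse. Kim et al.~\cite{flock} use a similar pair of tails to illustrate the limits of deterministic equivariance. Huang et al.~\cite{motif} analyze two-stage models through their MOTIF framework, which they also compare with TRIX. MOTIF records only whether a pattern occurs. It therefore captures ULTRA with an unweighted relation graph and an unweighted, deterministic variant of InGram, while the theorem considered here includes weighted relation graphs. Amouzouvi et al.~\cite{graphlets} strengthen the relation graph in another direction, by adding closed paths.

\textbf{Random Initial Embeddings.} Using random features as identifiers is a standard device~\cite{abboud,sato}. Gao et al.~\cite{gao} observed that InGram is equivariant in distribution, and averaged its scores over independent runs to obtain DEq-InGram. Following them and Kim et al.~\cite{flock}, we compare random embeddings by their distributions.

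\section{Preliminaries}

A KG $G=(V,E,R)$ consists of finite sets of entities $V$, relations $R$ and edges $E\subseteq V\times R\times V$. As usual for these models, each edge $(u,r,v)$ comes with a reverse edge $(v,r^{-1},u)$, which we omit when listing a graph. The number $\deg v$ of edges with head $v$ thus equals the number with tail $v$. Two triplets in $V\times R\times V$ are \emph{isomorphic} if some pair of permutations of $V$ and $R$ preserves $E$ and maps one triplet to the other.

As in the proof in~\cite{trix}, the task is entity prediction. Given a query $(h,q,?)$, a model computes states $X(u)$ for entities and $Z(r)$ for relations. The \emph{embedding} of the triplet $(h,q,t)$ is the final value of $(X(h),Z(q),X(t))$, and its score is a function of this embedding. A model \emph{distinguishes} two triplets of $G$ if their embeddings have different distributions. For a deterministic model this just means different values. An architecture distinguishes two triplets if one of its models does. It is \emph{strictly more expressive} than another if it distinguishes every pair that the other does, and some non-isomorphic pair that the other does not.

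\section{One-Way Framework}

We first recall the three architectures in a common notation. We then define one-way models and state the two lemmas that give the theorem.

\subsection{Relation Adjacency Matrix}

Let $\bm{E}_\hd[v,r]$ and $\bm{E}_\tl[v,r]$ count the $r$-edges with head $v$ and with tail $v$. For a \emph{role} $\rho=pp'\in\{\hd\hd,\hd\tl,\tl\hd,\tl\tl\}$, TRIX sets
\begin{equation}\label{eq:adj}
\AR[r,s,v,pp']=\bm{E}_p[v,r]\,\bm{E}_{p'}[v,s].
\end{equation}
We regard $\AR$ as the multiset of tuples $(r,s,v,\rho)$ with these multiplicities.

\subsection{Entity and Relation Embedding Updates}

\textbf{TRIX.} The initial states are $X(u)=(\one[u=h],\xi_u)$ and $Z(r)=(\one[r=q],\zeta_r)$. The noise $(\xi_u)$, $(\zeta_r)$ is optional, and consists of two independent i.i.d.\ families. Each round applies an entity layer and then a relation layer:
\begin{align}
X(u)&\leftarrow f\bigl(X(u),\ \ms{(X(v),Z(r)) : (u,r,v)\in E}\bigr),\label{eq:ent}\\
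Z(r)&\leftarrow g\bigl(Z(r),\ \ms{(Z(s),X(v),\rho) : (r,s,v,\rho)\in \AR}\bigr).\label{eq:rel}
\end{align}
Here $\ms{\cdot}$ denotes a multiset. The measurable maps $f$ and $g$ combine the message, aggregation and update functions, and may change from layer to layer. A layer may be the identity, so the two kinds of layer can occur in any order.

\emph{Default} TRIX has no noise and uses NBFNet layers~\cite{nbfnet}: a message is the entrywise product of the two states, messages are summed, and the update is a multi-layer perceptron. Like Zhang et al., who switch to attention layers and random initial embeddings to simulate InGram, we choose the layers and the noise freely in the simulation. The separation uses default TRIX only.

\textbf{ULTRA and InGram.} Each baseline first runs relation layers of the form
\begin{equation}\label{eq:base}
z(r)\leftarrow g_0\bigl(z(r),\ \ms{(z(s),w_{rs}) : w_{rs}\neq 0}\bigr),
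\qquad
w_{rs}=\sum_{(r,s,v,\rho)\in\AR}\varphi(\rho,\deg v),
\end{equation}
and then runs entity layers of the form~\eqref{eq:ent} with $z$ in place of $Z$. A state may keep a copy of its initial value.
\begin{itemize}
\item In ULTRA, $\varphi(\rho,d)$ is the unit vector of $\mathbb{R}^4$ indexed by $\rho$, so $w_{rs}$ holds one count per role. Zhang et al.\ weight messages by these counts, whereas the original model~\cite{ultra} only tests whether they are nonzero. Both versions fit~\eqref{eq:base}. Relations start from the indicator of $q$, and the entity stage starts from $\one[u=h]\,z(q)$.
\item In InGram, $\varphi(\rho,d)=\one[\rho\in\{\hd\hd,\tl\tl\}]/d^2$, so $w_{rs}$ is the affinity of~\cite[Section~4]{ingram}. The attention depends on the rank of $w_{rs}$ among all affinities, which on a given KG is a function of $w_{rs}$. Entities and relations start from linear images of continuously distributed noise $\xi_u$ and $\zeta_r$.
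\end{itemize}

\subsection{Properties of One-Way Models}

\begin{definition}
A \emph{one-way model} is defined like a TRIX model, with $\deg v$ in place of $X(v)$ in~\eqref{eq:rel}.
\end{definition}

TRIX can run every one-way model: an extra first entity layer stores the number of its messages, $\deg v$, in a spare coordinate of $X(v)$, and the relation layers read only that coordinate. The proofs of the following statements are in Appendix~\ref{app:proofs}.

\begin{restatable}[One-way models subsume both baselines]{lemma}{simulation}\label{lem:sim}
If ULTRA or InGram distinguishes two triplets of a KG, then so does a one-way model.
\end{restatable}

The reason is that the weights in~\eqref{eq:base} are sums of quantities that a one-way layer receives.

\begin{restatable}[Seven edges separate TRIX from one-way models]{lemma}{separation}\label{lem:sep}
In the KG of Figure~\ref{fig:graph}, the unobserved triplets $(h,q,t_1)$ and $(h,q,t_2)$ are non-isomorphic. No one-way model distinguishes them, but a default TRIX model with dimension one and four rounds does.
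\end{restatable}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,thick,ent/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[ent] (t1) at (0,1.5) {$t_1$};
\node[ent] (t2) at (1.8,1.5) {$t_2$};
\node[ent] (h) at (0.9,0) {$h$};
\draw[->] (t1) -- node[left] {$a$} (h);
\draw[->] (t2) -- node[right] {$b$} (h);
\node[ent] (v4) at (4.2,1.5) {$v_4$};
\node[ent] (v3) at (6,1.5) {$v_3$};
\node[ent] (v2) at (7.8,1.5) {$v_2$};
\node[ent] (v1) at (9.6,1.5) {$v_1$};
\node[ent] (y) at (6.9,0) {$y$};
\draw[->] (v4) -- node[above] {$q$} (v3);
\draw[->] (v3) -- node[above] {$q$} (v2);
\draw[->] (v2) -- node[above] {$q$} (v1);
\draw[->] (v3) -- node[left] {$a$} (y);
\draw[->] (v2) -- node[right] {$b$} (y);
\end{tikzpicture}
\caption{The separating KG. Its edges are $(t_1,a,h)$, $(t_2,b,h)$, $(v_3,a,y)$, $(v_2,b,y)$, and $(v_{i+1},q,v_i)$ for $i=1,2,3$. The query is $(h,q,?)$.}
\label{fig:graph}
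\end{figure}

A single symmetry gives the negative claim, and the update ``one plus the sum of the messages'' gives the positive one. Together the lemmas yield the theorem.

\begin{restatable}[Zhang et al.~\cite{trix}]{theorem}{mainthm}\label{thm:main}
For distinguishing non-isomorphic triplets in KGs, TRIX is strictly more expressive than each of ULTRA and InGram.
\end{restatable}

The theorem extends to DEq-InGram, because equally distributed scores have equally distributed averages over independent runs.

\section{Conclusion}

We reproved the expressiveness theorem for TRIX by comparing it with one subclass of its own models. The subclass subsumes both baselines, and a seven-edge graph shows that it is proper. Since one-way models use the same tensor $\AR$ as TRIX, the gain on this graph comes entirely from feeding entity states back to the relations.

\appendix

\section{Expressive Power}\label{app:proofs}

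\simulation*

\begin{proof}
Fix the KG, the two triplets, and a baseline model that distinguishes them. If it is ULTRA, replace the head label $z(q)$ by the constant $c$ that this label equals for the first triplet. If the label of the second triplet is also $c$, neither embedding changes. Otherwise the two embeddings still differ in their relation entry. So in both baselines we may assume that each initial state is a fixed function of the corresponding initial state of TRIX.

The entity layers already have the form~\eqref{eq:ent}. For the relation layers, use the states $Z(s)=(z(s),\zeta_s)$, where $\zeta_s$ is InGram's own noise or, for ULTRA, uniform in $[0,1]$. Almost surely the $\zeta_s$ are distinct. A one-way layer at $r$ receives $(z(s),\zeta_s,\deg v,\rho)$ for each $(r,s,v,\rho)\in\AR$. Grouping these by $\zeta_s$ and summing $\varphi(\rho,\deg v)$ in each group gives the multiset in~\eqref{eq:base}, to which the layer applies $g_0$.

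The baseline's embeddings are thus almost surely a fixed projection of those of a one-way model. Since the projections differ in distribution, so do the embeddings.
\end{proof}

\separation*

\begin{proof}
\textbf{The triplets are non-isomorphic.} An automorphism that fixes $q$ fixes every $v_i$. Hence it fixes $a$, the only relation leading from $v_3$ off the path. It cannot map $t_1$, which is the head of an $a$-edge, to $t_2$, which is not.

\textbf{One-way models fail.} Let
\[
\pi=(t_1\ t_2)(v_2\ v_3),\qquad \sigma=(a\ b)(a^{-1}\ b^{-1}).
\]
These fix $h$ and $q$, and preserve the edges of the component $C=\{h,t_1,t_2\}$. Moreover, $\bm{E}_p[\pi v,\sigma r]=\bm{E}_p[v,r]$ for all $p,v,r$. Indeed, $(\pi,\sigma)$ exchanges the $a$-edges with the $b$-edges, and each of $v_2,v_3$ is once a head and once a tail of $q$. So $(\pi,\sigma)$ preserves degrees and, by~\eqref{eq:adj}, the multiset $\AR$.

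Run a one-way model a second time with noise $\xi'_u=\xi_{\pi u}$ and $\zeta'_r=\zeta_{\sigma r}$, and mark the states of this run with primes. Initially,
\[
Z'(r)=Z(\sigma r)\quad(r\in R),\qquad X'(u)=X(\pi u)\quad(u\in C).
\]
Relation layers preserve these identities because they read only $Z$, $\AR$ and degrees. Entity layers preserve them because on $C$ they read only $Z$ and the edges and states of $C$. Therefore, at the end,
\[
(X'(h),Z'(q),X'(t_1))=(X(h),Z(q),X(t_2)).
\]
The two runs have the same distribution, and hence so do the embeddings of the two triplets.

\textbf{TRIX succeeds.} Start from the scalars $X(u)=\one[u=h]$ and $Z(r)=\one[r=q]$. Let every relation layer except the third be the identity. Let all other layers output one plus the sum of their messages:
\[
X(u)\leftarrow 1+\sum_{(u,r,v)\in E}X(v)Z(r),\qquad
Z(r)\leftarrow 1+\sum_{(r,s,v,\rho)\in\AR}Z(s)X(v).
\]
Only $q$-edges contribute to the first three entity layers, which leave $X(v_i)=\min(i,3)$ and $X(h)=1$. Only $s=q$ contributes to the third relation layer. The relation $a$ meets $q$ only at $v_3$, and $b$ meets $q$ only at $v_2$, each once in role $\hd\hd$ and once in role $\hd\tl$. Hence $Z(a)=1+2\cdot3=7$ and $Z(b)=1+2\cdot2=5$. The fourth entity layer gives
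\[
X(t_1)=1+X(h)Z(a)=8,\qquad X(t_2)=1+X(h)Z(b)=6.\qedhere
\]
\end{proof}

\mainthm*

\begin{proof}
By Lemma~\ref{lem:sim}, a pair distinguished by either baseline is distinguished by a one-way model, and hence by TRIX. The non-isomorphic pair of Lemma~\ref{lem:sep} is distinguished by TRIX and by no one-way model, so by Lemma~\ref{lem:sim} neither baseline distinguishes it.
\end{proof}

\section{Details on the Use of Noise}

The proof above is complete without this appendix, which records when the simulation needs noise.

\textbf{Summed messages need none.} In the proof of Zhang et al., a baseline's relation layer sums one message $m(z(s),\rho)$ per tuple of $\AR$. For ULTRA this is the identity
\[
\sum_{s,\rho} w_{rs}[\rho]\;m(z(s),\rho)=\sum_{(r,s,v,\rho)\in\AR} m(z(s),\rho).
\]
A one-way layer computes the right-hand side directly, without grouping. For the baselines in this form, our proof therefore adds no noise to what the baseline already has. The same holds if $\AR$ is read as a set, so that $w_{rs}$ counts distinct shared entities. Lemma~\ref{lem:sep} is unaffected by this reading, since all its multiplicities are $0$ or $1$.

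\textbf{Unweighted ULTRA needs some.} For the version of ULTRA that only tests whether a count is nonzero, containment in noise-free TRIX is false. Take two relations that each have a loop at both $u_1$ and $u_2$. Take three further relations $s_1,s_2,s_3$ and entities $y_1,y_2,y_3$, where $s_i$ has a loop at $y_j$ for $j\neq i$. Add an entity $h$ with a $q$-loop.

Counting reverses, every entity other than $h$ has four loops, and every relation other than $q^{\pm1}$ receives eight tuples of each role. By induction on the layers, noise-free TRIX gives these five entities a common state and these ten relations a common state. It therefore confuses $(h,q,u_1)$ with $(h,q,y_1)$. In the unweighted relation graph, however, a relation at $u_1$ has four $\hd\hd$-neighbors and a relation at $y_1$ has six. ULTRA can set $z\equiv1$ and count these neighbors, then set all entity states to $1$ and sum over the loops. This gives $16$ at $u_1$ and $24$ at $y_1$.

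\end{document}
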